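# Four moments are safe: worst-case performance of Efron and Tibshirani's density estimator

Claude

*Autonomous unpublished manuscript*

> **Abstract.** Efron and Tibshirani's density estimator tilts a kernel estimate until its first $p$ moments agree with those of the sample. Hjort found its leading bias and variance, and observed that the tilting sometimes makes matters slightly worse. We ask how much worse they can get. For $p\le4$ the mean integrated squared error is at most a constant times that of the kernel estimate. One constant serves for all square integrable densities, all bandwidths and all sample sizes from 25 on, without smoothness or moment conditions. For every $p\ge5$ the ratio can be infinite. The corresponding ratio of leading biases is then unbounded even over mixtures of two normals, and its worst-case size is set by the absolute moment of order $p-4$. The three competitors that look safest in Hjort's comparison study also have unbounded bias ratios.
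>
> **Key words:** *density estimation, exponential tilting, heavy tails, moment matching, relative efficiency, weighted Markov inequality*

**1. Introduction and summary.** Let $P_n$ be the empirical distribution of independent observations $X_1,\ldots,X_n$ from a density $f$, and let $\hat f_0=K_h*P_n$ be the kernel estimator with bandwidth $h$. We take $K$ to be a bounded symmetric density with support $[-1,1]$, nonincreasing on $[0,\infty)$, and write $k_j=\int u^jK(u)\,du$. The estimator of Efron and Tibshirani (1996), of order $p$, is $\hat f=\hat f_0e^q$, where the polynomial $q$ has degree at most $p$ and is chosen so that

$$\int v\hat f=P_nv\quad\text{for all polynomials }v\text{ of degree at most }p.\tag{1.1}$$

It exists and is unique once there are more than $p/2$ distinct observations. Indeed, if $v\ge0$ on the support of $\hat f_0$ and $P_nv=0$, then $v$ has a double zero at every observation and so vanishes. The sample moments are therefore interior to their range, and standard exponential family theory applies (Barndorff-Nielsen, 1978, Ch. 9).

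Hjort (2026) studied this estimator when $EX^{2p}<\infty$. To first order it has the variance of $\hat f_0$, while the bias changes from $\frac12k_2h^2f''$ to $\frac12k_2h^2(f''-fg)$. His function $g$ is the polynomial of degree at most $p$ with

$$\int vgf=\int v''f\quad\text{for all polynomials }v\text{ of degree at most }p.\tag{1.2}$$

Writing $\|\cdot\|$ for the $L_2$ norm, he tabulated

$$\rho_p(f)=\|f''-fg\|/\|f''\|$$

for $p=2,3,4$ and ten normal mixtures. Several entries exceed 1, the largest being 1.07.

Is there any limit to what the correction can lose? It acts globally, and it is driven by sample moments that a single observation can dominate, so one might expect none. The answer changes at exactly the order where Hjort's table stops.

Write $\operatorname{mise}(\hat f)=E\|\hat f-f\|^2$. Let $Q$ be the largest fraction of the data in a closed interval of length $h$. Let $D$ be the length of the shortest closed interval holding at least one eighth of the data.

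**Proposition 1.** *(a) Let $p\le4$. There is a constant $C$, depending only on $K$, such that*

$$\|\hat f-\hat f_0\|^2\le C\,Q^5/\min(h,D)\tag{1.3}$$

*for every $h>0$ and every data set for which $\hat f$ exists. Moreover*

$$\operatorname{mise}(\hat f)\le C\operatorname{mise}(\hat f_0)\tag{1.4}$$

*for every square integrable density $f$, every $n\ge25$ and every $h>0$.*

*(b) Let $p\ge5$. If $f$ is square integrable and $E|X|^{(p-4)/2}=\infty$, then $\operatorname{mise}(\hat f)=\infty$ for every $n>p/2$ and every $h>0$.*

So an inequality like (1.4) holds if and only if $p\le4$. Mean, variance, skewness and kurtosis may be matched at bounded cost, even when the population has none of them. In particular, these estimators attain the rate $n^{-4/5}$ uniformly over densities with a given bound on $\|f''\|$, whatever the tails.

The failure for $p\ge5$ is not confined to heavy tails. To measure it, use the natural length scale $\sigma_f=\|f''\|^{-2/5}$, and put

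$$m_p(f)=\min_aE|(X-a)/\sigma_f|^{p-4}\quad(p\ge5),\qquad m_p(f)=0\quad(p\le4).$$

**Proposition 2.** *If $\|f''\|$ and $EX^{2p}$ are finite, then*

$$\rho_p(f)\le C_p\{1+m_p(f)\}.\tag{1.5}$$

*For each $p\ge5$ this is sharp: the supremum of $\rho_p(f)$ subject to $m_p(f)\le\lambda$ is of exact order $\lambda$ as $\lambda\to\infty$. That order is attained by mixtures of two normals for which $\|f''\|$ and all absolute moments of order below $p-4$ stay bounded.*

Section 2 describes related estimators and earlier work. Section 3 proves the negative statements and examines the competitors. The upper bounds are proved in Section 4, and Section 5 has some extensions.

**2. Related estimators and results.** Hjort (2026) compares $\hat f$ with four other corrections of the kernel method:

- the variance correction $\hat f_2$ of Jones (1991);
- the estimator $\hat f_3$ of Hjort and Glad (1995);
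- two local likelihood estimators, $\hat f_4$ and $\hat f_5$, from Hjort and Jones (1996).

All have the same leading variance, and bias $\frac12k_2h^2b_j$. Let $\mu$ and $\sigma^2$ be the mean and variance of $f$. With a normal start for the last three, his formulae (2.1)–(2.3) give

$$\begin{aligned}
b_2&=f''+\{(x-\mu)f'+f\}/\sigma^2,\\
b_3&=f''+\{2(x-\mu)f'+f\}/\sigma^2+(x-\mu)^2f/\sigma^4,\\
b_4&=f''+f/\sigma^2-(x-\mu)^2f/\sigma^4,\\
b_5&=f''-(f')^2/f+f/\sigma^2.
\end{aligned}\tag{2.1}$$

Hall and Presnell (1999) impose moment constraints in another way, by reweighting the observations. Barron and Sheu (1991) analyse polynomial tilts of a fixed carrier, for smooth log-densities on a compact interval. Hjort and Ushakov (2026) use characteristic functions to obtain finite-sample risk bounds for $\hat f_0$ itself. We know of no earlier bound for a moment-matching estimator relative to its pilot that is uniform over all densities. The form of the question is that of Hodges and Lehmann (1956), who bounded the worst-case efficiency of the Wilcoxon test.

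Some ingredients are familiar. Locating mass by means of a polynomial with a double zero is a classical device from the moment problem. Small remote components are known to cause trouble for maximum entropy closures (Junk, 1998). Markov inequalities are available for doubling weights (Mastroianni and Totik, 2000). Lemma 2 below needs only a bounded weight, which is possible because the degree is at most four.

**3. Unfavourable cases, and comparisons.**

*3.1. One outlier.* We prove Proposition 1(b). Fix $n$, $h$, and a bounded interval of positive probability. Suppose $X_1,\ldots,X_{n-1}$ lie in that interval and $X_n=M$, with $|M|$ large. Constants in this subsection may depend on everything except the data.

Let $U=[M-h,M+h]$. Outside $U$, the estimate is supported in a fixed bounded set. Taking $v=x^p$ in (1.1) shows that $\int_U\hat f\to1/n$ as $|M|\to\infty$. Taking $v=x^{p-2}(x-M)^2$, which vanishes at the outlier, gives

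$$\int_U(x-M)^2\hat f\le C|M|^{4-p}.$$

By Chebyshev's inequality, $\hat f$ puts mass at least $1/(2n)$ on an interval of length $C|M|^{(4-p)/2}$. Hence $\|\hat f\|^2\ge c|M|^{(p-4)/2}$, and integration over $M$ completes the proof. ∎

Student's $t$ with half a degree of freedom is an example for every $p\ge5$, and the Cauchy is one for $p\ge6$.

With six moments the method of matching is immaterial. Any density $\tilde f$ reproducing them has

$$\int x^4\tilde f\ge M^4/n,\qquad\int x^4(x-M)^2\tilde f\le CM^2.$$

It therefore has mass at least $c$ within distance $C/|M|$ of $M$, and $\|\tilde f\|^2\ge c|M|$. *No nonnegative density estimator matching the first six sample moments has finite mise for Cauchy data.*

*3.2. A small remote component.* With $\phi$ the standard normal density, consider

$$f(x)=(1-w)\phi(x)+ws^{-1}\phi((x-M)/s),\qquad w=s^{5/2},\tag{3.1}$$

as $s\to0$ and $M\to\infty$. Then $\|f''\|^2\to2\|\phi''\|^2$.

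For the sharpness claim of Proposition 2, let $p\ge5$, put $\lambda=\log(1/s)$, and define $M$ by $wM^{p-4}=\lambda$. Then $m_p(f)\le C\lambda$, and the absolute moments of order below $p-4$ stay bounded. It suffices to show that $\rho_p(f)\ge c\lambda$.

Let $H_j$ be the orthonormal Hermite polynomials. Consider the $p+1$ polynomials

$$e_j=H_j(x)(1-x/M)^2\quad(0\le j\le p-2),\qquad u_k=w^{-1/2}(x/M)^{p-1}\{(x-M)/s\}^k\quad(k=0,1).$$

Coefficientwise in $z$, we have

$$\begin{aligned}
e_j(z)&\to H_j(z),&u_k(z)&=O(s^{1/4}),\\
w^{1/2}e_j(M+sz)&=O(\lambda s^{3/4}),\qquad&w^{1/2}u_k(M+sz)&\to z^k.
\end{aligned}$$

Their Gram matrix in $L_2(f)$ thus tends to the identity. Direct differentiation gives

$$\int e_j''f=O(1)+wM^{j-2}\{2/\sqrt{j!}+o(1)\},\qquad\int u_k''f=O(s^{1/4}).$$

After division by $\lambda$, only the term with $j=p-2$ survives. Solving (1.2) in this basis, we find

$$g/\lambda\to2H_{p-2}/\sqrt{(p-2)!}$$

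coefficientwise. Hence $\|fg\|\ge(1-w)\|\phi g\|\ge c\lambda$, as required. ∎

The damage is done in the main body of the distribution. Sharpening the remote component by a polynomial of degree five or more leaves a large ripple there.

*3.3. The competitors.* Use (3.1) again, now with $M=w^{-1/2}$, so that $\mu\to0$ and $\sigma^2\to2$. At $x=M+sz$, uniformly for $|z|\le1$,

$$s^{1/2}f''\to\phi''(z),\qquad s^{3/4}(x-\mu)f'\to\phi'(z),\qquad s(x-\mu)^2f\to\phi(z).$$

Integrating the squares of (2.1) over this interval gives $\|b_2\|\ge cs^{-1/4}$ and $\|b_3\|,\|b_4\|\ge cs^{-1/2}$. All three bias ratios are unbounded.

For $b_5$ we use two standard facts. If a density has $\|f''\|=1$, then

$$f\le1\qquad\text{and}\qquad\int_{\{f>0\}}(f')^4/f^2\le9.\tag{3.2}$$

The first follows by Fourier inversion, bounding the transform by 1 on $[-1,1]$ and using Cauchy–Schwarz elsewhere. For the second (compare Lions and Villani, 1995), partial integration gives

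$$\int\frac{(f')^4}{(f+\varepsilon)^2}=3\int\frac{(f')^2f''}{f+\varepsilon}.$$

Apply Cauchy–Schwarz and let $\varepsilon\to0$.

Since $f\le1$ implies $\|f\|\le1$ and $\sigma^2\ge1/12$, we get $\|b_5\|\le16$. By scale invariance, $\|b_5\|/\|f''\|\le16$ in general.

> **Table.** *Ratio of root integrated squared bias to that of the kernel method. ET-$p$ is the Efron–Tibshirani estimator of order $p$.*

| | ET-2 | ET-3 | ET-4 | ET-$p$, $p\ge5$ | $\hat f_2$ | $\hat f_3$ | $\hat f_4$ | $\hat f_5$ |
|---|---|---|---|---|---|---|---|---|
| Largest of Hjort's ten values | 1.070 | 1.070 | 1.024 | not given | 0.997 | 0.996 | 1.006 | 1.137 |
| Supremum over all $f$ | finite | finite | finite | $\infty$ | $\infty$ | $\infty$ | $\infty$ | finite |

Among the seven methods Hjort studied, the three with the smallest maxima on the test densities are exactly those with no worst-case bound.

**4. Proofs of the upper bounds.** In 4.1–4.4, constants depend only on $K$, and a *quartic* is a polynomial of degree at most four. We often use that a set $\{|v|\le t\}$ consists of at most four intervals when $v$ is a quartic.

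*4.1. Two properties of quartics.* Every quartic satisfies

$$v''(x)=v''(a)+6\,\frac{v'(x)+v'(a)}{x-a}-12\,\frac{v(x)-v(a)}{(x-a)^2},\tag{4.1}$$

as one checks on the powers of $x-a$. The identity fails for the fifth power. It says that a quartic has about the same curvature at any two distant places where it is small and flat.

**Lemma 1.** *If a quartic has $|v|\le t$ on an interval of length $d$, then*

$$d^2|v''(x)|\le C\{t+|v(x)|+d|v'(x)|\}\quad\text{for all real }x.$$

*Proof.* In (4.1), let $a$ be the endpoint farther from $x$. Then $|x-a|\ge d/2$, and Markov's inequality gives $|v^{(j)}(a)|\le Ct/d^j$. ∎

**Lemma 2.** *For any density $f\le m$ and any quartic $v$,*

$$\int|v''|f\le Cm^2\int|v|f,\qquad|v''''|\le Cm^4\int|v|f.$$

*Proof.* By scaling, take $m=1$ and $\int|v|f=1$. The set $\{|v|\le2\}$ has probability, and hence length, at least $\frac12$. It contains an interval of length $\frac18$, in which we place the origin. All coefficients of $v$ are then bounded by a constant. This gives the second claim, and also bounds $v''$ on $[-1,1]$.

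For $|x|\ge1$ put $u=v/x$. Since $v'/x=u'+v/x^2$, identity (4.1) with $a=0$ gives

$$|v''|\le C(1+|v|+|u'|).$$

Now $x^2u'=3v+(xv'-4v)$, and the bracket is a cubic with bounded coefficients. Thus $|u'|\le3|v|+C|x|$.

Where $|u|\ge1$ we have $|x|\le|v|$, so $|u'|\le C|v|$. On the remaining set,

$$\int_{\{|u|<1\}}|u'|f\le\int_{\{|u|<1\}}|u'|\,dx\le8,$$

because $u$, unless constant, takes each value at most four times. Adding the contributions proves the lemma. ∎

*4.2. The height of the estimate.* In 4.2–4.4 we assume $p\le4$ and rescale so that $h=1$. Put $\kappa=K(\frac12)>0$, and note that $\hat f_0\le2K(0)Q$. Also

$$\hat f_0(x-y)+\hat f_0(x+y)\ge\{\kappa/K(0)\}\hat f_0(x)\qquad(0\le y\le\tfrac12).\tag{4.2}$$

It is enough to check this for $K$. If $|x|\ge y$, one of $x\pm y$ is at least as close to zero as $x$ is. Otherwise one of them lies in $[-\frac12,\frac12]$.

The next lemma excludes the spikes of Section 3.1. We write $v_+$ and $v_-$ for positive and negative parts.

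**Lemma 3.** *Let $L\ge0$ and $v=q-L$, and suppose that*

$$e^L\int e^{-|v|/2}\,dx\ge1.\tag{4.3}$$

*With $A=\int|v|\hat f+P_n|v|$, we then have*

$$P_nv_+\le C+\tfrac12\int v_+\hat f,\qquad\sup\hat f\le Ce^L(Q+A).\tag{4.4}$$

*Proof.* Put $\ell=e^{-L}$. The integral in (4.3) is at most $\sum_{j\ge1}e^{-(j-1)/2}\operatorname{Leb}\{|v|\le j\}$. For some $j\ge1$ we therefore have $|v|\le j$ on an interval of length $cj\ell$. Lemma 1 gives

$$\ell^2|v''|\le C(1+|v|+\ell|v'|)\quad\text{everywhere}.$$

Let $r=\eta\ell$, where $\eta\le\frac14$ is a small absolute constant. Fix $x$, and choose $\epsilon=\pm1$ so that $\psi(z)=v(x+\epsilon rz)$ has $\psi'(0)\ge0$. Write

$$a=\psi(0),\qquad b=\psi'(0),\qquad S=1+|a|+b.$$

We have $|\psi''|\le C\eta(1+|\psi|+|\psi'|)$. For small enough $\eta$, Gronwall's inequality yields

$$|\psi'(z)-b|\le S/100\qquad(|z|\le1).\tag{4.5}$$

Let $V=\{x+\epsilon rz:\frac12\le z\le1\}$, an interval of length $r/2$. It follows from (4.5) that

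$$v\ge(a+b)/3\ \text{ on }V,\quad\text{provided }a\ge1.\tag{4.6}$$

Consequently, once $a=v(x)$ exceeds a constant,

$$\int K(y-x)v_+(y)e^{q(y)}\,dy\ge\tfrac16\kappa\eta\,ae^{a/3}\ge2a.$$

Averaging over $x=X_1,\ldots,X_n$ proves the first part of (4.4).

We turn to the second part. If $a\le1$, then $\hat f(x)\le Ce^LQ$, so assume $a>1$. Let $T$ be the interval with centre $x$ and radius $r/(4S)$, and put $\pi=\int_T\hat f$. By (4.5), $|v-a|\le\frac12$ on $T$. Together with (4.2), this gives

$$\hat f(x)\le Ce^LS\pi,\qquad a\pi\le2A.$$

It remains to prove $S\pi\le CA$, which is now clear if $b\le100a$.

Suppose $b>100a$. Then $S\le1.02\,b$, and $|\psi'-b|\le b/50$ on $[-1,1]$. So $\psi$ has a zero $z_0$ in $(-\frac1{50},0)$. Define a polynomial $R$, of degree at most $p-1$, by

$$R(x+\epsilon rz)=\psi(z)/(z-z_0).$$

On $U=[x-r/4,x+r/4]$, which contains $T$, we have $b/2\le R\le2b$. Outside $U$ we have $|R|\le5|v|$. Applying (1.1) to $R$ gives

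$$\tfrac12b\pi\le\int_UR\hat f\le2bP_n(U)+5A.$$

Every point of $V$ is within distance $\frac12$ of every point of $U$, so $\hat f_0\ge\kappa P_n(U)$ on $V$. By (4.6), and since $e^q\ge e^L$ on $V$,

$$A\ge\int_Vv\hat f\ge\tfrac16\kappa\eta\,bP_n(U).$$

Hence $b\pi\le CA$, which finishes the proof. ∎

*4.3. Proof of (1.3).* We may assume $q$ is not constant, since otherwise $\hat f=\hat f_0$.

Consider first small $Q$. Put

$$N=\int|q|\hat f_0,\qquad J=\int q(\hat f-\hat f_0).$$

By (1.1) and Taylor's formula, which is exact here,

$$J=P_n(q-K*q)=-\tfrac12k_2\int q''\hat f_0+(\tfrac14k_2^2-\tfrac1{24}k_4)q''''.$$

Lemma 2, applied to the density $\hat f_0$, gives $J\le CQ^2N$. On the other hand $t(e^t-1)\ge t^2/(1+|t|)$, and the right side is convex in $|t|$. Jensen's inequality gives $J\ge N^2/(1+N)$. So there is a constant $\delta>0$ such that $Q\le\delta$ implies

$$N\le CQ^2\le1,\qquad J\le CQ^4.\tag{4.7}$$

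We now apply Lemma 3 with $L=0$. After decreasing $\delta$ if necessary, its hypothesis holds, because

$$\int e^{-|q|/2}dx\ge\frac{\int e^{-|q|/2}\hat f_0}{2K(0)Q}\ge\frac{e^{-1/2}}{2K(0)Q}.$$

Next, $\int|q|\hat f\le N+J$. Equivalence of norms on the quartics gives $|q|\le C\,K*|q|$, so $P_n|q|\le CN$. Thus $A\le CQ^2$, and the lemma gives $\sup\hat f\le CQ$. Finally,

$$(\hat f-\hat f_0)^2\le\max(\hat f,\hat f_0)\,q\,(\hat f-\hat f_0).\tag{4.8}$$

Integration yields $\|\hat f-\hat f_0\|^2\le CQJ\le CQ^5$.

Now let $Q>\delta$. Since $\|\hat f-\hat f_0\|^2\le\sup\hat f+\sup\hat f_0$, it suffices to show that $\sup\hat f\le C/\min(1,D)$. The function

$$\Psi(L)=e^L\int e^{-|q-L|/2}\,dx$$

is finite and continuous on $[0,\infty)$, and tends to infinity. Take the smallest $L\ge0$ with $\Psi(L)\ge1$, and put $v=q-L$.

If $L=0$, then $\int v_-\hat f\le1/e$. If $L>0$, then $\Psi(L)=1$, and the inequality $te^{-t}\le e^{-t/2}$ gives

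$$\int v_-\hat f\le K(0)e^L\int v_-e^v\,dx\le K(0).$$

In either case, (1.1) and Lemma 3 give

$$\int v_+\hat f+P_nv_-=\int v_-\hat f+P_nv_+\le C+\tfrac12\int v_+\hat f.$$

All four terms are therefore bounded. So $A\le C$, and $\sup\hat f\le Ce^L$.

This settles the case $L=0$. If $L>0$, at least half the data lie in $\{|v|\le2A\}$. That set consists of at most four intervals, of total length at most $e^A\int e^{-|v|/2}dx=e^{A-L}$. One of them holds an eighth of the data, so $e^L\le C/D$. This proves (1.3). ∎

*4.4. Proof of (1.4).* By (1.3), it suffices to bound $EQ^5$ and $E[D^{-1};D<1]$ by constant multiples of

$$\operatorname{mise}(\hat f_0)=B^2+n^{-1}(\|K\|^2-\|K*f\|^2),\qquad B=\|K*f-f\|.$$

Let $Q_0(t)=\sup_xP(x\le X\le x+t)$ and $Q_0=Q_0(1)$, and let a star denote the Fourier transform. Esseen's inequality (Petrov, 1995, Ch. 1) states that

$$Q_0\le C\int_{-1}^1|f^*(\omega)|\,d\omega.\tag{4.9}$$

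For $|\omega|\le1$ we have $1-K^*(\omega)\ge k_2\omega^2/3$, so $\int_{-1}^1\omega^4|f^*|^2\le CB^2$ by Plancherel's theorem. Splitting (4.9) at $|\omega|=\Omega$ gives $Q_0\le C(\Omega+B\Omega^{-3/2})$. With $\Omega=B^{2/5}$ this becomes

$$Q_0^5\le CB^2.\tag{4.10}$$

Since $\|K*f\|^2\le2K(0)Q_0$, the variance term is at least $c/n$ when $Q_0$ is small. Otherwise (4.10) gives $B\ge c$. Hence in all cases

$$\operatorname{mise}(\hat f_0)\ge c(B^2+1/n).\tag{4.11}$$

Let $F$ and $F_n$ be the true and empirical distribution functions. The inequality of Dvoretzky, Kiefer and Wolfowitz (1956) is $P(\sup|F_n-F|>t)\le Ce^{-2nt^2}$. As $Q\le Q_0+2\sup|F_n-F|$, it yields

$$EQ^5\le C(Q_0^5+n^{-5/2})\le C\operatorname{mise}(\hat f_0).$$

For the other term put $k=\lceil n/8\rceil$. Then $k\ge4$ and $n\le11(k-1)$. Choosing the leftmost of $k$ observations and then the others, we get

$$P(D\le t)\le n\binom{n-1}{k-1}Q_0(t)^{k-1}\le\{C_0Q_0(t)\}^{k-1},\qquad C_0=4^{11}.$$

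Put $\theta=\min(1,C_0Q_0)^{k-4}$. Since $Q_0(t)\le\|f\|\sqrt t$,

$$E[D^{-1};D<1]\le\theta\int_0^\infty\min(1,C_0\|f\|\sqrt t)^3\,\frac{dt}{t^2}=3C_0^2\,\theta\|f\|^2.\tag{4.12}$$

Here $\|f\|\le B+\|K\|$. If $C_0Q_0\le\frac12$, then $\theta\le2^{4-k}\le C/n$. If not, then $B\ge c$ by (4.10), so that $\|f\|\le CB$. In both cases (4.12) is at most $C(B^2+1/n)$, and (4.11) completes the proof of Proposition 1. ∎

*4.5. Proof of (1.5).* Constants now depend on $p$. Rescale so that $\|f''\|=1$, and put $\gamma^2=\int g^2f$. By (3.2), $\rho_p(f)\le1+\|fg\|\le1+\gamma$. We may assume $\gamma>0$. With $v=g/\gamma$, equation (1.2) gives

$$\int v^2f=1,\qquad\gamma=\int v''f.$$

For $p\le4$, Lemma 2 gives $\gamma\le C$.

Let $p\ge5$, write $m=m_p(f)$, and let $a$ attain the minimum that defines it. The set where $|v|\le2$ and $|x-a|^{p-4}\le4m$ has probability at least $\frac12$. It therefore contains an interval of length $1/(2p)$. Place the origin in that interval. Then $v$ has bounded coefficients, and $E|X|^{p-4}\le Cm$.

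The polynomial

$$(1+x^2)v''-2(p-1)xv'+p(p-1)v$$

has degree at most $p-2$, since its two leading terms cancel. With $\chi=x/(1+x^2)$, it follows that

$$|v''-2(p-1)\chi v'|\le C(1+|v|+|x|^{p-4}).$$

Partial integration gives $\int\chi v'f=-\int v\chi'f-\int v\chi f'$. The first term is bounded. By Hölder's inequality and (3.2), so is the second:

$$\int|v\chi f'|\le\Bigl(\int v^2f\Bigr)^{1/2}\Bigl(\int\chi^4\Bigr)^{1/4}\Bigl(\int_{\{f>0\}}(f')^4/f^2\Bigr)^{1/4}\le C.$$

Thus $\gamma\le C(1+m)$, and Proposition 2 is proved. ∎

**5. Further remarks.**

*5.1. Data-driven bandwidths and rough densities.* Inequality (1.3) is deterministic, so it covers every bandwidth selector. Let $p\le4$ and let $f$ be bounded. Then $Q\le h\sup f+O_p(n^{-1/2})$ simultaneously in $h$, and $1/D=O_p(1)$. For any selector with $h\to0$ in probability,

$$\|\hat f-\hat f_0\|^2=O_p(h^4)+o_p\{(nh)^{-1}\}.$$

For nonrandom $h\to0$ the same bound holds in expectation, by Section 4.4. If $f$ has no square integrable second derivative, Fatou's lemma on the Fourier side gives $\|K_h*f-f\|^2/h^4\to\infty$. The ratio $\operatorname{mise}(\hat f)/\operatorname{mise}(\hat f_0)$ then tends to 1. This agrees with Hjort's numerical finding that the correction has little effect on strongly non-normal densities.

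*5.2. Absolute error.* For $p\le4$, every density, every $n\ge3$ and every $h>0$, we also have

$$E\int|\hat f-f|\le C\,E\int|\hat f_0-f|.$$

To see this, take $h=1$. By (4.7), (4.8) and Cauchy–Schwarz, $\int|\hat f-\hat f_0|\le CQ^2$ for $Q\le\delta$, and this is trivial for $Q>\delta$. Put $B_1=\int|K*f-f|$. Then $|f^*|\le\min(1,CB_1/\omega^2)$ on $[-1,1]$, so (4.9) gives $Q_0^2\le CB_1$. Hence $EQ^2\le C(B_1+1/n)$.

The kernel risk is at least $B_1$, and it remains to see that it is at least $c/n$. This is clear if $Q_0>\frac14$. Otherwise, integrate $\hat f_0-f$ up to the median of $f$. The result is bounded by 1 and has variance at least $1/(8n)$, which gives the claim.

*5.3. Several dimensions.* In the plane, with a fixed spherical kernel, even the quadratic correction has an unbounded bias ratio. The bias factor is now $\Delta f-fg$, with $\Delta v$ replacing $v''$ in (1.2). Let $\phi_s$ be the centred normal density with standard deviation $s$, and take

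$$f=(1-w)\phi_s(x_1)\phi_{s^{-6}}(x_2)+w\phi(x_1)\phi(x_2).$$

Fix $w$ and let $s\to0$. Then $\|\Delta f\|$ tends to a constant times $w$.

For $\gamma^2=\int g^2f$, the second component gives $\gamma^2=\Delta g\le C\gamma/\sqrt w$, so $\gamma$ stays bounded. The first component therefore contributes $o(1)$ to the identity $\int x_1^2gf=2$. Equivalence of norms on the quadratics now gives $\|fg\|\ge c$. The ratio is thus eventually at least $c/w-1$, and $w$ is arbitrary. This example does not cover versions that first standardise the data.

*5.4. What remains open.* Our constants are far from sharp, and we do not know $\sup_f\rho_p(f)$ for $p=2,3,4$. For $p\ge5$, the bound (1.5) concerns the leading bias only, and we have not proved a finite-sample counterpart. Proposition 1 also leaves aside kernels with unbounded support, for which (1.1) need not have a solution.
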